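\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{A Dichotomy for Inference on Linear Systems\\ with Partly Known Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of whether a linear system has a solution in a known polyhedron when some coefficients are known and the rest depend on estimated parameters. We ask which alternatives a uniformly valid test can detect, how fast uniformly valid confidence bounds can converge, and whether such procedures can be computed efficiently. One condition from linear algebra settles all three questions. Call the pattern in which the parameters enter \emph{tied} if known combinations of its rows and columns form a triangular matrix with zero trace and nonzero diagonal. Every arrangement of known and unknown entries is untied. For untied patterns, a finite recursion gives the closure of the null hypothesis. A single linear program then yields a test that is valid in finite samples, needs no rank or boundedness conditions, and detects every detectable alternative with a sample size polynomial in the optimal one. Its inversion converges at rate $n^{-1/2}$ to the best attainable limit. For every tied pattern, all three conclusions fail: the recursion can give the wrong answer, the optimal rate can be slower than any given power of $n$, and polynomial-time tests need superpolynomially many observations unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
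\end{abstract}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be i.i.d.\ draws from $P\in\mathbf P$, with mean $\theta(P)\in\R^N$. We consider testing
\begin{equation}\label{eq:null}
H_0:\theta(P)\in\Theta_0~,\qquad \Theta_0:=\{\theta\in\R^N: A(\theta)x=\beta(\theta)\text{ for some }x\in\mathcal X\}~.
\end{equation}
The set $\mathcal X\subseteq\R^d$ is a known nonempty polyhedron, possibly unbounded. The $p\times d$ matrix $A(\theta)$ and the vector $\beta(\theta)$ are known affine functions of $\theta$. To obtain finite-sample statements, we let $\mathbf P$ consist of all distributions on $[-1,1]^N$; Remark \ref{rem:other} covers other models. The level $\alpha\in(0,1/2)$ is fixed throughout.

\citet{bai2026} compute the closure of the set of feasible pairs $(A,\beta)$ when all entries vary freely, and base a sample-splitting test on it. The closure matters because no valid test has nontrivial power on it. In applications, however, the entries do not vary freely. Some are known zeros and ones, and one parameter may appear in several places. The closure of $\Theta_0$ can then be far smaller than the unrestricted closure suggests. In a three-period version of their revealed preference example, their test has limiting power zero on an open set of alternatives that two $t$-tests would detect (Example \ref{eg:rp}). Their Appendix E exploits known restrictions under a sufficient condition, but leaves open what can be tested in general, and how.

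We answer this question by classifying the ways in which parameters can enter a system. Write
\begin{equation}\label{eq:blocks}
B(\theta):=\big(A(\theta),-\beta(\theta)\big)=B_0+D(\theta)~,\qquad D(\theta)=\sum_{j=1}^m U_j\,L(\theta_j)\,V_j~,
\end{equation}
where $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_j\in\R^{N_0}$, and $B_0,U_j,V_j$ are known matrices. The \emph{block} $L:\R^{N_0}\to\R^{p_0\times q_0}$ is a fixed linear map with rational coefficients. We call \eqref{eq:blocks} a system \emph{built from $L$}. Large systems typically arise in this way, by repeating a small pattern across cells, units or periods. Every block is either \emph{tied} or \emph{untied} (Definition \ref{def:tie}), and this distinction determines what inference is possible.

Our first contribution, in Section \ref{sec:closure}, is a recursion that computes the closure of $\Theta_0$ in at most $p$ steps. It is correct for all systems built from $L$ if and only if $L$ is untied. It contains the closure theorem of \citet{bai2026} and the case of known $A$ as its two extremes.

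Our second contribution, in Section \ref{sec:test}, is a test for untied blocks that solves one linear program. It has level $\alpha$ for every $n$, $p$ and $d$, with no rank condition, constraint qualification or bound on $x$. It detects every alternative whose distance from $\Theta_0$ exceeds a multiple of $m^2\sqrt{\log(2N)/n}$. The multiple does not depend on $B_0$, $U_j$, $V_j$ or $\mathcal X$, however ill-conditioned they are. The factor $m^2$ disappears when the estimated coefficients multiply unknowns of known sign. Inverting the test gives confidence bounds for $g'x$ that converge at rate $n^{-1/2}$ to the best limit available to any uniformly valid procedure.

Our third contribution, in Section \ref{sec:tied}, is that these results hold for no other block. From any tied block one can build systems in which no uniformly valid bound converges faster than $n^{-1/(2q)}$, for any given $q$. One can also build systems in which $O(\log m)$ observations suffice for testing, while polynomial-time tests need exponentially many under a standard complexity hypothesis.

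The case of known $A$ is studied by \citet{fang2023}, among others. With estimated $A$, the uniform validity of the tests of \citet{cox2025} and \citet{goff2026} rests on rank conditions. \citet{voronin2025} studies estimation of the value of a linear program. The closest recent work is \citet{budanova2026}, who restore the power lost to recession directions by adding estimated bounds on $x$. Their result under standard uniformity conditions requires known bounds and nonconvex optimization, and they ask for a tractable and less conservative alternative. For untied blocks our procedure is tractable and needs no bounds, and for tied blocks Theorem \ref{thm:hard} limits what any tractable procedure can do. We do not claim that ours is less conservative: it projects a confidence region, and the tests above may be more powerful at regular distributions.

Several of our tools come from other fields. The form \eqref{eq:blocks} is that of structured uncertainty in control theory \citep{doyle1982}. For scalar blocks and unknowns of known sign, our linear program reduces to the criterion of \citet{oettli1964}. \citet{rump1999} bounds the componentwise distance from a square matrix to singularity up to a polynomial factor, and \citet{fu1997} shows that the corresponding distance with repeated parameters is hard to approximate at all. These are the prototypes of our positive and negative computational results. \citet{lewis2004} gives formulas for the structured distance from a conic system to ill-posedness. Our recursion is a conic version of the Wong sequences that \citet{ivanyos2015} use for matrix spaces spanned by rank-one matrices. To our knowledge, the notion of a tie, the structure result in Lemma \ref{lem:structure}, and the resulting classification are new.

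Section \ref{sec:examples} defines ties and gives examples. Sections \ref{sec:closure}--\ref{sec:tied} state the results, and the Appendix contains the proofs.

\section{Examples}\label{sec:examples}

\begin{definition}\label{def:tie}
A linear matrix-valued map $L$ is \emph{tied} if there are vectors $y_1,\dots,y_k$ and $v_1,\dots,v_k$ such that the $k\times k$ matrix
\[
\big(\,y_a'L(\vartheta)v_b\,\big)_{a,b\le k}
\]
is upper triangular with zero trace for every $\vartheta$, and its diagonal is not identically zero. Such a collection of vectors is a \emph{tie}. If there is none, $L$ is \emph{untied}.
\end{definition}

If $L$ is untied, then so is the map $D$ in \eqref{eq:blocks}. Indeed, a tie for $D$ has a diagonal that depends on some $\theta_j$, and then $(U_j'y_a,V_jv_a)_{a\le k}$ is a tie for $L$. In particular, finitely many untied blocks can be combined into one by taking their direct sum.

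\begin{example}[Known and unknown entries]\label{eg:entries}
The scalar block $L(\vartheta)=\vartheta$ generates all systems in which each parameter multiplies a matrix of rank one. This includes every arrangement of known and unknown entries, and it allows a parameter to be repeated within one row or within one column. The nonparametric instrumental variables, synthetic parallel trends and interval outcome models in \citet{bai2026} are of this type.

More generally, $L$ is untied whenever its range is spanned by matrices of rank one. To see this, note that a triangular matrix of rank at most one has at most one nonzero diagonal entry, so its diagonal vanishes if its trace does. Symmetric blocks, which arise in normal equations, and Hankel blocks are therefore untied.
\end{example}

\begin{example}[Revealed preference]\label{eg:rp}
Let $a_{rs}$ be the cost of the mean bundle of period $s$ minus that of period $r$, both at the prices of period $r$. Afriat's inequalities \citep{varian1982} ask for utilities $u_r$ and multipliers $\lambda_r\ge1$ with $u_s-u_r\le\lambda_ra_{rs}$ for all $r\ne s$. After adding slack variables, this is a system with scalar blocks. Take three periods and suppose that
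\[
a_{12}<0~,\qquad a_{21}<0~,\qquad a_{31}>0~,\qquad a_{32}>0~.
\]
The first two inequalities make the system infeasible. The last two say that increasing $\lambda_3$, together with two slacks, leaves all equations unchanged. By Lemma 3.3(ii) of \citet{bai2026}, the system lies in the set on which their test is based. With probability tending to one so does its estimate, in which case their test does not reject. Thus, adding an uninformative third period conceals a violation in the first two.
\end{example}

\begin{example}[Shared parameters]\label{eg:shared}
Consider the three blocks
\[
\begin{pmatrix}\vartheta&0\\0&\vartheta\end{pmatrix}~,\qquad
\begin{pmatrix}\vartheta_1&\vartheta_2\\0&\vartheta_1\end{pmatrix}~,\qquad
\begin{pmatrix}\vartheta_1&-\vartheta_2\\ \vartheta_2&\vartheta_1\end{pmatrix}~.
\]
The first two are tied, as changing the sign of the second row shows. The first arises when one probability multiplies different unknowns in different equations, as in the binary choice example of \citet{bai2026}. It also arises when the primal and dual constraints of a linear program are imposed together.

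The third block contains no matrix of rank one, yet it is untied. Here $y'L(\cdot)v\equiv0$ only if $y=0$ or $v=0$, so a triangular matrix as in Definition \ref{def:tie} has at most one nonzero diagonal entry.
\end{example}

\section{A Characterization of the Testable Alternatives}\label{sec:closure}

We measure the distance to the null hypothesis by
\[
\rho(\theta):=\inf_{\theta'\in\Theta_0}\|\theta-\theta'\|_\infty~.
\]
The following bound is a standard contamination argument; compare \citet{romano2004}.

\begin{lemma}\label{lem:power}
If $\phi_n$ has level $\alpha$ for \eqref{eq:null} and $\|\theta(P)\|_\infty<1$, then
\[
E_P[\phi_n]\le\alpha+\frac{n\,\rho(\theta(P))}{1-\|\theta(P)\|_\infty}~.
\]
\end{lemma}

Conversely, the test that rejects when a confidence box for $\theta(P)$ misses $\Theta_0$ is consistent whenever $\rho(\theta(P))>0$. Away from the boundary of the cube, the testable alternatives are therefore those outside $\cl(\Theta_0)$, and the sample size they require is between the orders $1/\rho$ and $\log(2N)/\rho^2$.

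To describe the closure, write $\mathcal X=\{x:Gx\le h\}$ and define the cone
\[
\mathcal W:=\{w=(x,t):t\ge0,\ Gx\le th\}~.
\]
Then $\theta\in\Theta_0$ if and only if $B(\theta)w=0$ for some $w\in\mathcal W$ with $t>0$. Fix $\theta$, set $\mathcal S_0:=\{0\}$, and for $r\ge0$ let
\begin{equation}\label{eq:recursion}
\mathcal C_r:=\{w\in\mathcal W:B(\theta)w\in\mathcal S_r\}~,\qquad
\mathcal S_{r+1}:=\spn\{D(\delta)w:\delta\in\R^N,\ w\in\mathcal C_r\}~.
\end{equation}
Both sequences increase. Once two consecutive subspaces agree the recursion is constant, so $\mathcal S_{p+1}=\mathcal S_p$. Each step requires only the linear hull of a polyhedral cone, which linear programming provides.

\begin{theorem}\label{thm:closure}
The following statements hold.
\begin{enumerate}
\item[(i)] If $t=0$ for all $(x,t)\in\mathcal C_p$, then $\theta\notin\cl(\Theta_0)$.
\item[(ii)] If $L$ is untied and $\mathcal C_p$ contains a point with $t>0$, then $\theta\in\cl(\Theta_0)$.
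\item[(iii)] If $L$ is tied, there is a system built from $L$ for which the conclusion of (ii) fails.
\end{enumerate}
\end{theorem}

When each entry is either known or a separate parameter, the theorem reads as follows. Find the unknowns that can be nonzero in a solution of the homogeneous system. Discard every equation in which one of them has an estimated coefficient, and repeat. An alternative is testable exactly when the remaining equations are infeasible.

If every entry is unknown, any nonzero $w\in\mathcal C_0$ discards all equations, which recovers Lemma 3.3(iii) of \citet{bai2026}. If $A$ is known, nothing is discarded from an infeasible system. In Example \ref{eg:rp}, the recursion discards the two equations containing $\lambda_3$ and stops, so the violation is testable.

Part (ii), and all of Section \ref{sec:test}, rest on a description of untied maps. Define the subspaces
\[
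L[v]:=\{L(\vartheta)v:\vartheta\in\R^{N_0}\}~,\qquad \mathcal N(S):=\{v:L[v]\subseteq S\}~,
\]
and let $\mathbb S:=\{L[v]:v\in\R^{q_0}\}$. We write $\dist$ for Euclidean distance.

\begin{lemma}\label{lem:structure}
Let $L$ be an untied linear map with real coefficients. Then $\mathbb S$ is finite. Moreover, there is a $K_0<\infty$ such that, for all $z$, $v$ and $\epsilon>0$, the inequalities
\[
\dist(z,S)\le\epsilon\,\dist(v,\mathcal N(S))\quad\text{for all }S\in\mathbb S
\]
imply that $z=L(\vartheta)v$ for some $\vartheta$ with $\|\vartheta\|_\infty\le K_0\epsilon$.
\end{lemma}

The converse, with a different constant, is immediate. The lemma thus says that for an untied block the bilinear relation $z=L(\vartheta)v$, with $\vartheta$ small, amounts to finitely many comparisons between a seminorm of $z$ and a seminorm of $v$.

\section{The Test}\label{sec:test}

In this section $L$ is untied.

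\subsection{Description of the Test}

Choose an integer $\kappa$ with $\|L(\vartheta)v\|_2\le\kappa\|\vartheta\|_\infty\|v\|_2$ for all $\vartheta$ and $v$. For $S\in\mathbb S$, let $F_S$ be the orthogonal projection onto $S^\perp$, and let $G_S$ be $\kappa$ times the orthogonal projection onto $\mathcal N(S)^\perp$. Set $K:=K_0\kappa\sqrt{p_0q_0}$. Since $F_SL(\vartheta)$ vanishes on $\mathcal N(S)$, Lemma \ref{lem:structure} gives
\begin{align}
&\|F_SL(\vartheta)v\|_\infty\le\|\vartheta\|_\infty\|G_Sv\|_1~,\label{eq:nec}\\
&\|F_Sz\|_\infty\le\epsilon\|G_Sv\|_1\text{ for all }S\in\mathbb S\quad\Longrightarrow\quad z=L(\vartheta)v\text{ for some }\|\vartheta\|_\infty\le K\epsilon~.\label{eq:suf}
\end{align}
These objects depend only on $L$. For the scalar block, the inequalities in \eqref{eq:suf} are just $|z|\le\epsilon|v|$, and $K=1$.

Call each row $c'$ of a matrix $G_SV_j$ a \emph{form}. A form is \emph{signed} if $c'w\ge0$ throughout $\mathcal W$ or $c'w\le0$ throughout $\mathcal W$, and \emph{unsigned} otherwise. Let $H$ be the number of distinct unsigned forms, so that $H\le mq_0|\mathbb S|$. When each entry is known or a separate parameter, $H$ is the number of unknowns that have an estimated coefficient and can take both signs.

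Define the polyhedral cone
\[
\mathcal K(\theta):=\Big\{(w,z_1,\dots,z_m):w\in\mathcal W,\ B(\theta)w+\sum_{j=1}^mU_jz_j=0\Big\}~.
\]
The program $\LP(\theta,\epsilon)$ asks for $2H+1$ points $(w^a,z^a)\in\mathcal K(\theta)$. One is indexed by $a=0$, and two are indexed by $a=(c,+)$ and $a=(c,-)$ for each unsigned form $c$. Put
\[
\mu_c:=\begin{cases}|c'w^0| &\text{if $c$ is signed}~,\\ c'w^{c,+}-c'w^{c,-}&\text{if $c$ is unsigned}~,\end{cases}
\]
which is linear in the variables in both cases. The constraints are $t^0=1$ and
\begin{equation}\label{eq:LP}
\|F_Sz^a_j\|_\infty\le\epsilon\sum_{c'\text{ a row of }G_SV_j}\mu_c\qquad\text{for all }a,\ j\text{ and }S~.
\end{equation}

Let $\hat\theta_n$ be the sample mean, let $e_n(\gamma):=\sqrt{2\log(2N/\gamma)/n}$, and let $\epsilon_n$ be a rational number in $[e_n(\alpha),2e_n(\alpha)]$. The test is
\[
\phi_n:=I\{\LP(\hat\theta_n,\epsilon_n)\text{ is infeasible}\}~.
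\]

\subsection{Properties of the Test}

The program approximates the distance to the null hypothesis within the factor
\[
\Gamma:=K(2H+1)(4H+1)~.
\]

\begin{lemma}\label{lem:sandwich}
Let $\epsilon>0$. If $\Theta_0$ has a point within $\epsilon$ of $\theta$ in the supremum norm, then $\LP(\theta,\epsilon)$ is feasible. If $\LP(\theta,\epsilon)$ is feasible, then $\Theta_0$ has a point within $\Gamma\epsilon$ of $\theta$.
\end{lemma}

\begin{theorem}\label{thm:test}
Let $L$ be untied. For every system built from $L$ and every $n$:
\begin{enumerate}
\item[(i)] $E_P[\phi_n]\le\alpha$ whenever $\theta(P)\in\Theta_0$.
\item[(ii)] $E_P[\phi_n]\ge1-\gamma$ whenever $\gamma\in(0,1)$ and $\rho(\theta(P))>\Gamma\epsilon_n+e_n(\gamma)$.
\item[(iii)] For rational known coefficients and data, $\phi_n$ can be computed in polynomial time.
\end{enumerate}
\end{theorem}

The test is therefore consistent against every testable alternative. It needs $O(\Gamma^2\log(2N)/\rho^2)$ observations, which by Lemma \ref{lem:power} is polynomial in $m$ and in the number that any test needs. For scalar blocks with $H=0$ we have $\Gamma=1$, and the dimensions enter only through $\log N$. This covers Example \ref{eg:rp} with any number of periods.

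\begin{remark}\label{rem:other}
Lemma \ref{lem:sandwich} is deterministic, so any simultaneous confidence box for $\theta(P)$ may replace the one used here, for instance the bootstrap box of \citet{cck2013}. The test inherits its finite-sample or uniform asymptotic validity. Each block may have its own radius, because rescaling $\theta_j$ only changes $U_j$. The power guarantee then holds in the correspondingly weighted norm.
\end{remark}

\subsection{Confidence Bounds}

Suppose the parameter of interest is $g'x$ for a known vector $g$. An upper bound $\hat\tau$ is \emph{honest} if $P\{\hat\tau\ge g'x\}\ge1-\alpha$ for every $P\in\mathbf P$ and every solution $x\in\mathcal X$ of the system at $\theta(P)$. Define
\[
\bar\tau(\theta,\epsilon):=\sup\{g'x:x\in\mathcal X,\ A(\theta')x=\beta(\theta'),\ \|\theta'-\theta\|_\infty\le\epsilon\}~,\qquad
\tau^+(\theta):=\lim_{\epsilon\downarrow0}\bar\tau(\theta,\epsilon)~.
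\]
The upper endpoint of the identified set is $\bar\tau(\theta,0)$. It equals $\tau^+(\theta)$ when $\mathcal X$ is compact, but may be smaller otherwise.

Let $\hat\tau_n$ be the supremum of the values $\tau$ that $\phi_n$ does not reject when the constraint $g'x\ge\tau$ is added to $\mathcal X$. Here the forms keep the classification they have for $\mathcal X$. Feasibility is then monotone in $\tau$, so $\hat\tau_n$ can be found by bisection.

\begin{theorem}\label{thm:bound}
Let $L$ be untied, and fix a system built from $L$.
\begin{enumerate}
\item[(i)] The bound $\hat\tau_n$ is honest.
\item[(ii)] If $\tau^+(\theta(P))$ is finite, then $\hat\tau_n\le\tau^+(\theta(P))+O_P(n^{-1/2})$.
\item[(iii)] If $\|\theta(P)\|_\infty<1$ and $\tau<\tau^+(\theta(P))$, then every honest bound $\hat\tau$ satisfies $P\{\hat\tau<\tau\}\le\alpha$.
\end{enumerate}
\end{theorem}

Part (iii) shows that $\tau^+$ is the best limit for an honest bound. Part (ii) attains it at the parametric rate at every $P$ where it is finite, including degenerate ones. The constant in the rate depends on $P$.

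\section{Tied Blocks}\label{sec:tied}

We now show that Theorems \ref{thm:test} and \ref{thm:bound} have no counterpart for any tied block. Let $P^\star$ be the uniform distribution on $\{-1,1\}^N$, so that $\theta(P^\star)=0$. The first obstacle is statistical and applies regardless of computing power.

\begin{theorem}\label{thm:slow}
Let $L$ be tied and let $q$ be a positive integer. There are a system built from $L$, a vector $g$ and a constant $c>0$ with the following properties. At $P^\star$, the identified set for $g'x$ is $\{0\}$ and $\tau^+(0)=0$. Yet for all large $n$, every honest bound satisfies
\[
P^\star\{\hat\tau\ge c\,n^{-1/(2q)}\}\ge1/2~.
\]
\end{theorem}

The second obstacle is computational, and it is present even when $\mathcal X$ is compact. By a \emph{polynomial-time test} we mean a randomized algorithm whose input is a system built from $L$, with rational known coefficients, and a sample from $\{-1,1\}^N$. It must run in time polynomial in the length of this input. It must also have level $\alpha$, for every system and every $n$, over the null distributions on $\{-1,1\}^N$.

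\begin{theorem}\label{thm:hard}
Let $L$ be tied, let $\psi$ be a polynomial-time test, and let $c$ be a positive integer. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are systems built from $L$, with compact $\mathcal X$ and arbitrarily large description length $\ell$, for which
\[
1/2\le\rho(\theta(P^\star))\le1\qquad\text{and}\qquad E_{P^\star}[\psi_n]<\alpha+1/10\quad\text{at }n=\ell^{\,c}~.
\]
Under the randomized exponential time hypothesis, the same holds at $n=\lceil2^{c'm}\rceil$ for some $c'>0$ depending on $\psi$ and $L$.
\end{theorem}

The randomized exponential time hypothesis states that, for some $\delta>0$, no randomized algorithm decides 3-SAT with $M$ clauses in time $O(2^{\delta M})$. \citet{ipz2001} show that counting clauses or variables gives the same hypothesis. Without a limit on running time, the alternatives in Theorem \ref{thm:hard} are detected with $O(\log m)$ observations.

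Together, our results establish the dichotomy. A block is untied if and only if the recursion \eqref{eq:recursion} always gives the closure, and if and only if honest bounds can always approach a finite $\tau^+$ at rate $n^{-1/2}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is also equivalent to the existence of a polynomial-time test whose sample size is polynomial in $\ell$ and $1/\rho$.

\begin{remark}\label{rem:scope}
The negative results concern the class of all systems built from $L$, and a particular member of that class may be easy. Moreover, any system can be tested validly by writing each parameter's coefficient matrix as a sum of rank-one matrices and giving each summand its own copy of the parameter. Theorem \ref{thm:test} then applies to the enlarged null hypothesis. What is lost is power against alternatives whose detection relies on the copies being equal.
\end{remark}

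\appendix

\section{Proofs of Main Results}

The proofs for tied blocks use the lemmas in Appendix \ref{sec:aux}, which depend on no other result in the paper.

\subsection{Proof of Lemma \ref{lem:power}}

Write $\theta=\theta(P)$, take $\theta'\in\Theta_0$, and set $r:=\|\theta'-\theta\|_\infty/(1-\|\theta\|_\infty)$. It suffices to show that $E_P[\phi_n]\le\alpha+nr$, which is clear unless $0<r<1$. In that case $\theta+(\theta'-\theta)/r$ lies in $[-1,1]^N$, so it is the mean of a distribution $Q$ on $\{-1,1\}^N$. The mixture $P':=(1-r)P+rQ$ has mean $\theta'$, and the total variation distance between $P^n$ and $(P')^n$ is at most $nr$. This proves the claim. For later use, note that $P'$ is supported on $\{-1,1\}^N$ if $P$ is. \qed

\subsection{Proof of Lemma \ref{lem:structure}}

\emph{Step 1: separating scales.} Every sequence $v_n$ in $\R^{q_0}$ has a subsequence of the form
\begin{equation}\label{eq:scales}
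v_n=\sum_{a=1}^k\eta_{a,n}f_a~,\qquad\eta_{a,n}>0~,\qquad\eta_{a+1,n}/\eta_{a,n}\to0~,
\end{equation}
where $k\ge0$ and $f_1,\dots,f_k$ are orthonormal. If $v_n=0$ infinitely often, take $k=0$. Otherwise pass to a subsequence with $v_n/\|v_n\|_2\to f_1$ and set $\eta_{1,n}:=f_1'v_n$. The remainder $v_n-\eta_{1,n}f_1$ is orthogonal to $f_1$ and has norm $o(\eta_{1,n})$, so the claim follows by induction on the dimension.

\emph{Step 2: a limiting map is onto.} Given \eqref{eq:scales}, let $S_0:=\{0\}$ and $S_a:=L[f_1]+\dots+L[f_a]$. Let $\Pi_a$ be the orthogonal projection onto $S_a\cap S_{a-1}^\perp$, and define $T:\R^{N_0}\to S_k$ by
\[
T\vartheta:=\sum_{a=1}^k\Pi_aL(\vartheta)f_a~.
\]
Suppose $y\in S_k$ is orthogonal to the range of $T$, and put $y_a:=\Pi_ay$. The matrix $(y_a'L(\vartheta)f_b)_{a,b}$ is upper triangular because $y_a\perp S_{a-1}$, and its trace is $y'T\vartheta=0$. Since $L$ is untied, its diagonal vanishes identically. Hence $y_a$ is orthogonal to $L[f_a]+S_{a-1}=S_a$, so $y_a=0$ for every $a$. It follows that $T$ is onto $S_k$.

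Now let $\Lambda_n:=\sum_a\eta_{a,n}^{-1}\Pi_a$, which is a bijection of $S_k$. Because $\Pi_aL(\vartheta)f_b=0$ for $b<a$,
\[
T_n\vartheta:=\Lambda_nL(\vartheta)v_n=\sum_{a\le b}\frac{\eta_{b,n}}{\eta_{a,n}}\,\Pi_aL(\vartheta)f_b\ \longrightarrow\ T\vartheta~.
\]
For large $n$, therefore, $T_n$ is onto $S_k$ and has a right inverse whose norm is bounded in $n$. In particular, $L[v_n]=S_k$ for large $n$.

\emph{Step 3: finiteness.} If $\mathbb S$ were infinite, there would be a sequence with all $L[v_n]$ distinct, contradicting Steps 1 and 2. Applying Step 2 to the sequence $\sum_{b\le a}n^{-b}f_b$ also shows that each $S_a$ belongs to $\mathbb S$.

\emph{Step 4: the bound.} By rescaling $z$ we may take $\epsilon=1$. If no $K_0$ exists, there are pairs $(z_n,v_n)$ satisfying the inequalities of the lemma for which $z_n=L(\vartheta)v_n$ has no solution with $\|\vartheta\|_\infty\le n$. Pass to a subsequence satisfying \eqref{eq:scales}. Since $v_n\in\mathcal N(S_k)$, the inequality for $S_k$ gives $z_n\in S_k$. Since $f_1,\dots,f_{a-1}\in\mathcal N(S_{a-1})$, the inequality for $S_{a-1}$ gives
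\[
\|\Pi_az_n\|_2\le\dist(z_n,S_{a-1})\le\Big\|\sum_{b\ge a}\eta_{b,n}f_b\Big\|_2=O(\eta_{a,n})~.
\]
Thus $\Lambda_nz_n$ is bounded. By Step 2 there is a bounded sequence $\vartheta_n$ with $T_n\vartheta_n=\Lambda_nz_n$ for large $n$. This means $L(\vartheta_n)v_n=z_n$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:closure}}

Write $B=B(\theta)$.

\emph{Part (i).} Let $\Pi$ be the orthogonal projection onto $\mathcal S_p^\perp$, so that $\mathcal C_p=\{w\in\mathcal W:\Pi Bw=0\}$. The error bound of \citet{hoffman1952} says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence there is a $C$ such that each $w\in\mathcal W$ admits a $w^*\in\mathcal C_p$ with $\|w-w^*\|_2\le C\|\Pi Bw\|_2$. Since $\mathcal S_{p+1}=\mathcal S_p$, we have $\Pi D(\delta)w^*=0$ for all $\delta$.

Suppose $w\in\mathcal W$ and $B(\theta+\delta)w=0$. Then $\Pi Bw=-\Pi D(\delta)(w-w^*)$, and so
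\[
\|w-w^*\|_2\le C\,\|D(\delta)\|_{\rm op}\,\|w-w^*\|_2~.
\]
For all small $\delta$ this forces $w=w^*$, and hence $t=0$. A neighborhood of $\theta$ therefore misses $\Theta_0$.

\emph{Part (ii).} The map $D$ is untied. In this part, $\mathbb S$ and $\mathcal N$ refer to $D$. A convex set is not covered by finitely many subspaces, none of which contains it. For $r=0,\dots,p$ we can therefore choose $w_r\in\mathcal C_r$ outside every $\mathcal N(S)$, $S\in\mathbb S$, that does not contain $\mathcal C_r$. We choose $w_p$ outside $\{t=0\}$ as well. For $s>0$, the point
\[
w(s):=\sum_{r=0}^ps^rw_r
\]
belongs to $\mathcal W$ and has $t>0$.

Fix $S\in\mathbb S$, and let $a$ be the first index with $\mathcal C_a\not\subseteq\mathcal N(S)$. Then $w_r\in\mathcal N(S)$ for $r<a$ and $w_a\notin\mathcal N(S)$, so $\dist(w(s),\mathcal N(S))$ is of exact order $s^a$ as $s\downarrow0$. For $r\le a$, \eqref{eq:recursion} gives $Bw_r\in\mathcal S_r\subseteq S$, so $\dist(Bw(s),S)=O(s^{a+1})$. If there is no such index $a\le p$, both distances are zero.

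Since $\mathbb S$ is finite, Lemma \ref{lem:structure} applies with $z=-Bw(s)$, $v=w(s)$ and $\epsilon=O(s)$. It yields $\delta(s)=O(s)$ with $B(\theta+\delta(s))w(s)=0$. Hence $\theta\in\cl(\Theta_0)$.

\emph{Part (iii).} Take the link \eqref{eq:link} of Appendix \ref{sec:aux} with all signs $\sigma_a=1$, and add the constraint $o_k\ge1$. This is a system with one block and $p=k$ equations. Any solution has $x_k>0$, and hence $x_a>0$ and $o_a>0$ for all $a$. If $\vartheta$ is small, \eqref{eq:twosided} then gives $\xi_a(\vartheta)>0$ for all $a$, which contradicts $\sum_a\xi_a=0$. Thus $0\notin\cl(\Theta_0)$.

At $\theta=0$ we have $Bw=(o_1,\dots,o_k)'$. Suppose that $r<k$ and that $\mathcal S_r$ contains the first $r$ coordinate vectors. Then $\mathcal C_r$ contains the point with $x_1=\dots=x_{r+1}=1$, $o_1=\dots=o_r=1$, and all other entries zero. The image of this point under $D(\delta)$ has entry $-\xi_{r+1}(\delta)\not\equiv0$ in row $r+1$ and zeros below it. Hence $\mathcal S_{r+1}$ contains the first $r+1$ coordinate vectors. By induction $\mathcal S_p=\R^p$, so $\mathcal C_p=\mathcal W$ contains a point with $t>0$. \qed

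\subsection{Proof of Lemma \ref{lem:sandwich}}

Suppose that $\|\delta\|_\infty\le\epsilon$ and $B(\theta+\delta)w=0$, where $w\in\mathcal W$ has $t=1$. Put $z_j:=L(\delta_j)V_jw$, so that $(w,z)\in\mathcal K(\theta)$. Let $(w^0,z^0):=(w,z)$. For an unsigned form $c$ with $c'w\ge0$, let the point indexed by $(c,+)$ be $(w,z)$ and the one indexed by $(c,-)$ be zero. If $c'w<0$, do the reverse. Then $\mu_c=|c'w|$ for every form, and \eqref{eq:LP} follows from \eqref{eq:nec}.

Conversely, take a feasible solution of $\LP(\theta,\epsilon)$. Let $\pi_a$, $a\ne0$, be independent and uniform on $[0,1]$, and set
\[
(w,z):=(w^0,z^0)+\sum_{a\ne0}\pi_a(w^a,z^a)\in\mathcal K(\theta)~.
\]
This point has $t\ge1$. For a signed form, $|c'w|\ge|c'w^0|=\mu_c$. For an unsigned form with $\mu_c>0$, one of $|c'w^{c,+}|$ and $|c'w^{c,-}|$ is at least $\mu_c/2$. Given all weights but the corresponding one, $c'w$ is uniform on an interval of length at least $\mu_c/2$. The probability that $|c'w|<\mu_c/(4H+1)$ is therefore at most $4/(4H+1)$. By a union bound over the $H$ unsigned forms, some choice of weights satisfies $\mu_c\le(4H+1)|c'w|$ for every form $c$.

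For these weights, \eqref{eq:LP} and the triangle inequality give
\[
\|F_Sz_j\|_\infty\le(2H+1)(4H+1)\,\epsilon\,\|G_SV_jw\|_1\qquad\text{for all }j\text{ and }S~.
\]
By \eqref{eq:suf}, $z_j=L(\delta_j)V_jw$ for some $\delta_j$ with $\|\delta_j\|_\infty\le\Gamma\epsilon$. Hence $B(\theta+\delta)w=0$, and $\theta+\delta\in\Theta_0$. \qed

\subsection{Proof of Theorem \ref{thm:test}}

By Hoeffding's inequality and a union bound, $P\{\|\hat\theta_n-\theta(P)\|_\infty>e_n(\gamma)\}\le\gamma$. Part (i) follows by taking $\gamma=\alpha$ and using the first claim of Lemma \ref{lem:sandwich}. By the second claim, $\phi_n=0$ implies $\rho(\theta(P))\le\Gamma\epsilon_n+\|\hat\theta_n-\theta(P)\|_\infty$, which gives part (ii).

For part (iii), the pairs $(F_S,G_S)$ form a finite set that is defined by a first-order formula over the reals with rational coefficients. By the Tarski--Seidenberg theorem their entries are algebraic, so they lie in a real number field that depends only on $L$. Linear programs over a fixed real number field can be solved in polynomial time \citep{beling2001}. Classifying the forms takes polynomially many such programs, and $\LP(\hat\theta_n,\epsilon_n)$ has polynomial size. \qed

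\subsection{Proof of Theorem \ref{thm:bound}}

A signed form keeps its sign when a constraint is added to $\mathcal X$, so the proof of Lemma \ref{lem:sandwich} applies for each $\tau$ with the same $\Gamma$. It gives
\begin{equation}\label{eq:tausandwich}
\bar\tau(\hat\theta_n,\epsilon_n)\le\hat\tau_n\le\bar\tau(\hat\theta_n,\Gamma\epsilon_n)~.
\end{equation}
Part (i) follows from the first inequality and Hoeffding's inequality.

For part (ii), write $\theta=\theta(P)$. Let $\zeta(\epsilon)$ be the supremum of $g'x$ over the points $(w,z)\in\mathcal K(\theta)$ with $t=1$ and $\|F_Sz_j\|_\infty\le\epsilon\|G_SV_jw\|_1$ for all $j$ and $S$. By \eqref{eq:nec} and \eqref{eq:suf},
\[
\bar\tau(\theta,\epsilon)\le\zeta(\epsilon)\le\bar\tau(\theta,K\epsilon)~,
\]
so $\zeta(\epsilon)\to\tau^+(\theta)$ as $\epsilon\downarrow0$. Writing each $\ell_1$ norm as a maximum over signs shows that $\zeta(\epsilon)$ is the largest of the values of finitely many linear programs with coefficients affine in $\epsilon$.

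On some interval $(0,\epsilon_0)$, each such program is always infeasible, always unbounded, or has a fixed optimal basis and hence a value that is a rational function of $\epsilon$ \citep{jeroslow1973}. Since $\tau^+(\theta)$ is finite, $\zeta$ coincides for small $\epsilon$ with a rational function that has no pole at zero. Thus $\bar\tau(\theta,\epsilon)\le\tau^+(\theta)+O(\epsilon)$. By \eqref{eq:tausandwich}, $\hat\tau_n\le\bar\tau(\theta,\Gamma\epsilon_n+\|\hat\theta_n-\theta\|_\infty)$, and part (ii) follows.

For part (iii), the test $I\{\hat\tau<\tau\}$ has level $\alpha$ for the system with the added constraint $g'x\ge\tau$. For that system $\rho(\theta(P))=0$, because $\tau<\tau^+(\theta(P))$. Lemma \ref{lem:power} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:slow}}

Constants in this proof may depend on $L$ and $q$. The system has unknowns $\tau,e,R,s_0,\dots,s_q,u_1,\dots,u_q$, subject to $0\le\tau\le e\le1$ and $s_0\ge e$. The parameter of interest is $\tau$. For each $i=1,\dots,q$ we add two links from Appendix \ref{sec:aux}, each with its own block and its own unknowns $(x_a,o_a)_{a\le k}$:
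\begin{align*}
&\text{a link of type $k$, with}\quad x_1=R~,\quad x_k=\tau~,\quad o_1\ge s_{i-1}~,\quad o_k\le u_i~;\\
&\text{a link of type $1$, with}\quad x_1=R~,\quad x_k=e~,\quad o_k\ge u_i~,\quad o_1\le s_i~.
\end{align*}
One further block imposes the equation $s_q=\xi_1(\vartheta)s_0$. The zero vector solves this system at every $\theta$.

\emph{Upper bound on $\bar\tau(0,\epsilon)$.} Consider a solution with $\tau>0$ at some $\|\theta\|_\infty\le\epsilon$, where $\epsilon\geq0$ is small. Then $e$, $R$ and $s_0$ are positive. By Lemma \ref{lem:link}(a), the two links give
\[
\frac{u_i}{\tau}\ge\frac{s_{i-1}}{3R}\qquad\text{and}\qquad\frac{s_i}{R}\ge\frac{u_i}{3e}~.
\]
Hence $s_q\ge(\tau/9)^qs_0$. The last equation gives $s_q\le C\epsilon s_0$, so $\tau\le C\epsilon^{1/q}$. It follows that the identified set at $\theta=0$ is $\{0\}$ and that $\tau^+(0)=0$.

\emph{Lower bound on $\bar\tau(0,\epsilon)$.} Let $\tau>0$ be small, with $4k^2\tau\le1$. Set
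\[
e:=1~,\qquad r_i:=(4k^2\tau)^i\tau^q~,\qquad s_i:=r_iR~,\qquad u_i:=2k\tau r_{i-1}~.
\]
We apply Lemma \ref{lem:link}(b) with $r=r_{i-1}$ to the $i$th link of type $k$, and with $r=u_i$ to the $i$th link of type $1$. All these values of $r$ are at most $\tau^q$. Take $R$ so large that $s_0\ge1$ and $r^{k-1}R\ge1$ for each of them.

The first link then has $o_1\ge r_{i-1}R=s_{i-1}$ and $o_k\le2kr_{i-1}\tau=u_i$. The second has $o_k\ge u_i$ and $o_1\le2ku_iR=s_i$. The last equation requires $\xi_1(\vartheta)=(4k^2\tau)^q$. We have thus found a solution with the given $\tau$ at a parameter satisfying $\|\theta\|_\infty\le C\tau^q$.

\emph{Conclusion.} Take $\tau=c\,n^{-1/(2q)}$. Let $P_n$ be the product distribution on $\{-1,1\}^N$ whose mean is the parameter just constructed. Then
\[
\chi^2\big(P_n^n\,\|\,(P^\star)^n\big)=\prod_{l=1}^N\big(1+\theta_l(P_n)^2\big)^n-1\le\exp(NC^2c^{2q})-1~.
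\]
For small $c$, the total variation distance between the two laws is at most $1/2-\alpha$. An honest bound has $P_n\{\hat\tau\ge\tau\}\ge1-\alpha$, and therefore $P^\star\{\hat\tau\ge\tau\}\ge1/2$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

Take a 3-CNF formula with $M$ clauses. After adding unused variables, we may assume that it has exactly $3M$ variables. Set $\eta:=2^{-M}$, and let $Y$, $V$, $\xi$ and $\Delta$ be as in Lemma \ref{lem:scalar}.

For the $i$th Boolean variable, introduce unknowns $x_i\in[0,1]$ and $u_i,u_i'\in[-1/100,1/100]$, and the two equations
\begin{equation}\label{eq:gadget}
YL(\theta_i)V\begin{pmatrix}1\\x_i\end{pmatrix}=\eta\begin{pmatrix}x_i+u_i\\x_i+u_i'\end{pmatrix}~.
\end{equation}
Introduce one more unknown $b\in[-1,1]$ and the equation $b=y'L(\theta_0)v$. Here $y$ and $v$ are rational and scaled so that the maximum of $y'L(\vartheta)v$ over $\|\vartheta\|_\infty\le1$ is one. Represent literals by $x_i$ or $1-x_i$, and require the three literals of each clause to sum to at least $1-b$.

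This system has $m=3M+1$ blocks and a compact $\mathcal X$, and it can be constructed in polynomial time. It satisfies $\rho(0)\le1$, since we may take $b=1$, a suitable $\theta_0$, and all other parameters and unknowns equal to zero.

Let $(\varepsilon_i,\varepsilon_i')':=\Delta(\theta_i)(1,x_i)'$. When $\|\theta_i\|_\infty\le1$, both entries are at most $\eta/100$ in absolute value. Equation \eqref{eq:gadget} reads
\[
\xi(\theta_i)+\varepsilon_i=\eta(x_i+u_i)~,\qquad\xi(\theta_i)x_i+\varepsilon_i'=\eta(x_i+u_i')~.
\]

Suppose the system is feasible at some $\|\theta\|_\infty\le1/2$. Subtracting $x_i$ times the first equation from the second gives $x_i(1-x_i)\le4/100$, so each $x_i$ is within $8/100$ of $\{0,1\}$. Since $b\le1/2$, every clause has a literal of value at least $1/6$, and that literal rounds to one. The formula is then satisfiable. Hence $\rho(0)\ge1/2$ for unsatisfiable formulas.

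Suppose instead that $x\in\{0,1\}^{3M}$ satisfies the formula, and fix $\vartheta^*$ with $\xi(\vartheta^*)=1$. Take $\theta_0=0$, $b=0$, $\theta_i=\eta x_i\vartheta^*$, $u_i=\varepsilon_i/\eta$ and $u_i'=\varepsilon_i'/\eta$. For large $M$ this is a solution, so $\rho(0)\le C2^{-M}$. Lemma \ref{lem:power} and the last sentence of its proof then give
\begin{equation}\label{eq:yes}
E_{P^\star}[\psi_n]\le\alpha+Cn2^{-M}\qquad\text{for satisfiable formulas}~.
\end{equation}

If the first conclusion of the theorem failed, then $E_{P^\star}[\psi_n]\ge\alpha+1/10$ at $n=\ell^{\,c}$ for all large unsatisfiable formulas. As $\ell$ is polynomial in $M$, the bound in \eqref{eq:yes} is below $\alpha+1/20$ for large $M$. Samples from $P^\star$ are fair coin tosses. A constant number of independent runs of $\psi$ would therefore decide 3-SAT with bounded error in polynomial time, giving $\mathrm{NP}\subseteq\mathrm{BPP}$.

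If the second conclusion failed, the same argument would apply at $n=\lceil2^{c'm}\rceil$ for every $c'\in(0,1/4)$. It would decide 3-SAT in time $2^{O(c'M)}$ times a polynomial in $M$, with an implied constant depending only on $\psi$ and $L$. Letting $c'$ be small contradicts the randomized exponential time hypothesis. \qed

\section{Auxiliary Lemmas for Tied Blocks}\label{sec:aux}

Let $L$ be tied, and fix a tie $(y_a,v_a)_{a\le k}$ with the smallest possible $k$. The existence of a tie of length $k$ is a first-order statement with rational coefficients, so we may take all entries of the vectors to be real algebraic numbers. Write
\[
\omega_{ab}(\vartheta):=y_a'L(\vartheta)v_b~,\qquad\xi_a:=\omega_{aa}~.
\]
Thus $\omega_{ab}\equiv0$ for $b<a$, $\sum_a\xi_a\equiv0$, and $k\ge2$. Constants in this appendix depend only on $L$ and the chosen tie.

\begin{lemma}\label{lem:minimal}
No $\xi_a$ is identically zero. For every $r\in\R^k$ with $\sum_ar_a=0$, there is a $\vartheta$ with $\xi_a(\vartheta)=r_a$ for all $a$ and $\|\vartheta\|_\infty\le C\|r\|_\infty$.
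\end{lemma}

\begin{proof}
If $\xi_a\equiv0$, deleting the index $a$ leaves a shorter tie. If $\sum_{a\in I}c_a\xi_a\equiv0$ for a nonempty proper subset $I$ and nonzero numbers $c_a$, then $(c_ay_a,v_a)_{a\in I}$ is a shorter tie. Hence any $k-1$ of the $\xi_a$ are linearly independent. The linear map $\vartheta\mapsto(\xi_a(\vartheta))_{a\le k}$ is therefore onto the hyperplane of vectors that sum to zero.
\end{proof}

Given signs $\sigma_a\in\{-1,1\}$, a \emph{link} is the following system in unknowns $(x_a,o_a)_{a\le k}$, where $x_{k+1}:=0$:
\begin{equation}\label{eq:link}
x_1\ge\dots\ge x_k\ge0~,\qquad o_a\ge x_{a+1}~,\qquad\sigma_ao_a-\sum_{b\ge a}\omega_{ab}(\vartheta)x_b=0\qquad(a=1,\dots,k)~.
\end{equation}
The sum equals $y_a'L(\vartheta)\sum_bx_bv_b$, so a link is built from one copy of $L$. In any solution,
\[
\Big|\sum_{b>a}\omega_{ab}(\vartheta)x_b\Big|\le C\|\vartheta\|_\infty\,x_{a+1}\le C\|\vartheta\|_\infty\,o_a~.
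\]
Consequently, for all sufficiently small $\vartheta$,
\begin{equation}\label{eq:twosided}
\tfrac12o_a\le\sigma_a\xi_a(\vartheta)x_a\le\tfrac32o_a\qquad(a=1,\dots,k)~.
\end{equation}
We say that a link has \emph{type $i$} if $\sigma_i=-1$ and all other signs are $1$.

\begin{lemma}\label{lem:link}
There is a $c_0\in(0,1)$ such that the following hold for a link of type $i$.
\begin{enumerate}
\item[(a)] If $\|\vartheta\|_\infty\le c_0$, every solution with $x_k>0$ satisfies $o_i/x_i\ge o_a/(3x_a)$ for all $a$.
\item[(b)] Let $0<r\le c_0$ and $0<x_k\le r^{k-1}x_1$. For some $\vartheta$ with $\|\vartheta\|_\infty\le Cr$, there is a solution with these values of $x_1$ and $x_k$ that satisfies $rx_a\le o_a\le2krx_a$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part (a), \eqref{eq:twosided} gives $\xi_a(\vartheta)\ge0$ for $a\ne i$. As the $\xi_a$ sum to zero, $-\xi_i(\vartheta)\ge\xi_a(\vartheta)$ for each $a\ne i$. Applying \eqref{eq:twosided} to both sides yields the claim.

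For part (b), use Lemma \ref{lem:minimal} to choose $\vartheta$ with $\xi_a(\vartheta)=2r$ for $a\ne i$ and $\xi_i(\vartheta)=-2(k-1)r$. Set $x_a:=r^{a-1}x_1$ for $1<a<k$, so that $x_{a+1}\le rx_a$ for every $a$. Define $o_a$ by the equations in \eqref{eq:link}. For small $c_0$,
\[
|o_a-\sigma_a\xi_a(\vartheta)x_a|\le Cr\,x_{a+1}\le rx_a~.
\]
Since $2r\le\sigma_a\xi_a(\vartheta)\le2(k-1)r$, we obtain $x_{a+1}\le rx_a\le o_a\le2krx_a$.
\end{proof}

\begin{lemma}\label{lem:scalar}
There is a nonzero linear functional $\xi$ with the following property. Given $\eta=2^{-M}$, one can compute in time polynomial in $M$ rational matrices $Y\in\R^{2\times p_0}$ and $V\in\R^{q_0\times2}$ such that
\[
YL(\vartheta)V=\xi(\vartheta)\mathbf I_2+\Delta(\vartheta)\qquad\text{for all }\vartheta~,
\]
where every entry of $\Delta(\vartheta)$ is at most $\eta\|\vartheta\|_\infty/200$ in absolute value.
\end{lemma}

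\begin{proof}
Take $\xi:=\xi_1$. For $s\in(0,1)$, let
\[
\tilde y:=-\sum_{a\ge2}s^{-a}y_a~,\qquad\tilde v:=\sum_{b\ge2}s^bv_b~.
\]
Then $y_1'L(\vartheta)v_1=\xi(\vartheta)$, $\tilde y'L(\vartheta)v_1=0$, and $y_1'L(\vartheta)\tilde v=O(s)\|\vartheta\|_\infty$. Triangularity and the zero trace give
\[
\tilde y'L(\vartheta)\tilde v=-\sum_{2\le a\le b}s^{b-a}\omega_{ab}(\vartheta)=\xi(\vartheta)+O(s)\|\vartheta\|_\infty~.
\]
Let $Y$ have rows $y_1'$ and $\tilde y'$, and let $V$ have columns $v_1$ and $\tilde v$, with each entry replaced by a rational number within $s^{k+1}$ of it. All entries are $O(s^{-k})$, so the rounding changes $YL(\vartheta)V$ by $O(s)\|\vartheta\|_\infty$. Take $s$ to be a sufficiently small rational multiple of $\eta$. The rounding then requires $O(M)$ digits of finitely many fixed algebraic numbers, which can be computed in polynomial time.
\end{proof}

\end{document}
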